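# Matching Normalized Momentum Requires Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized SGD with momentum converges at a dimension-free rate even when the normalization is coordinatewise or spectral, but it stores one number per parameter. We prove that memory linear in the dimension is necessary for such a rate. We construct smooth problems in $d$ variables that normalized momentum solves in $O(\log^3 T)$ steps, while every optimizer that forms its update from the current gradient and $o(d)$ bits of state needs more than $T$ steps. In particular, $d^{1-\delta}$ bits force $d^{\Omega(\delta)}$ steps, in the geometry of sign descent and in that of Muon. We then allow the coordinatewise noise levels to vary freely from point to point. In this case we remove all restrictions on the update and determine the trade-off: at fixed accuracy and noise level $\sigma$, the best optimizer with $s$ bits of state uses $\tilde\Theta(\sigma^2 d/s)$ stochastic gradients.

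## 1 Stochastic Optimization with Limited Optimizer State

The optimizer of a large neural network often occupies as much memory as the network itself. Many methods reduce this cost by factoring the optimizer's state (Shazeer and Stern, 2018; Anil et al., 2019), projecting it to low rank (Zhao et al., 2024), or discarding it (Ma et al., 2024). In this paper we ask whether such methods can keep the guarantees of a full momentum buffer.

We minimize a function $F$ on a space $\mathcal W$ of $n\times n$ matrices, and treat two geometries together:

- In the *vector geometry*, $\mathcal W$ consists of the diagonal matrices and has dimension $d=n$.
- In the *matrix geometry*, $\mathcal W$ consists of all matrices and has dimension $d=n^2$.

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. In the vector geometry these are the $\ell_\infty$ and $\ell_1$ norms. We also write $|w|=\|w\|_F/\sqrt n$, so that $|w|\le\|w\|$ and $\|w\|_*\le n|w|$.

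Starting from $w_1=0$, the optimizer receives at each iterate a fresh unbiased estimate $g_t=g(w_t)$ of $\nabla F(w_t)$. Its goal is a point with $\mathbb E\|\nabla F(w)\|_*\le\epsilon$. We assume that $F$ is smooth and bounded below:
$$\|\nabla F(w)-\nabla F(z)\|_*\le L\|w-z\|,\tag{A1}$$
$$F\ge 0,\qquad F(0)\le R.\tag{A2}$$
We also assume that for every $z$ there is a positive semidefinite $\Sigma\in\mathcal W$ with $\operatorname{tr}\Sigma\le\sigma$ such that
$$\mathbb E\big[(g(w)-\nabla F(w))(g(w)-\nabla F(w))^\top\big]\preceq\Sigma^2\quad\text{whenever }\|w-z\|\le r.\tag{A3}$$
In the vector geometry, (A3) says that the standard deviations of the coordinates sum to at most $\sigma$. The radius $r$ measures how far one noise profile remains valid. The case $r=\infty$ is the usual assumption (Bernstein et al., 2018; An et al., 2025), and $r=0$ constrains each point separately.

An *optimizer with $s$ bits of state* computes its next state $S_t\in\{0,1\}^s$ and its next iterate $w_{t+1}$ by arbitrary measurable functions of $(t,S_{t-1},w_t,g_t)$ and a random seed. Computation and the seed are free. We call the optimizer *write-only* if its iterates have the form
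$$w_{t+1}=a_t(S_t)\,w_t+A_t(S_t,g_t),\qquad |a_t|\le1.\tag{1}$$
The maps $a_t$ and $A_t$ are otherwise arbitrary, and $S_t$ may still depend on the weights. In finite precision, (1) covers the methods cited above, as well as clipping, whitening, weight decay and layerwise trust ratios. Its purpose is to exclude hiding an uncounted buffer in the low-order digits of the weights.

Our starting point is the work of Cutkosky and Mehta (2020). They observed that skewed noise biases normalized SGD, proved that momentum removes the bias without large batches, and pointed out that their method needs just one buffer. In their Euclidean setting the buffer cannot be necessary for the $\epsilon^{-4}$ rate, because plain SGD attains it. Their analysis also applies to sign descent and to Muon (Jordan et al., 2024), where the comparison with SGD is different.

One line of work shows that coordinatewise and spectral methods beat SGD in these geometries (Jiang et al., 2025; Tao et al., 2026a,b). Another gives counterexamples for particular low-memory methods, such as signSGD (Karimireddy et al., 2019) and GaLore (He et al., 2025). There are also storage bounds for fixed low-rank preconditioners (arXiv:2612.08755) and for reproducing a prescribed update rule (arXiv:2612.20521). These results leave open whether a better low-memory method exists.

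General memory lower bounds are known for high-accuracy convex optimization (Woodworth and Srebro, 2019; Marsden et al., 2022; Menart et al., 2026). They concern superlinear memory and count the iterate as part of it, so they do not distinguish one buffer from none.

We prove lower bounds that apply to all optimizers in the models above. First, with additive noise and $r=\infty$, write-only optimizers with normalized updates need $\tilde\Omega(\sqrt{d/s})$ steps. Next, our main theorem allows updates of any size. It gives an exponential separation between normalized momentum and every write-only optimizer with $o(d)$ bits. Finally, in the vector geometry with $r=0$, we drop the write-only condition and prove matching bounds $\tilde\Theta(\sigma^2d/s)$. To our knowledge, no earlier result shows that a dimension-free rate for finding critical points requires linear optimizer state.

Section 2 records the guarantee for momentum. Sections 3, 4 and 5 prove the three results in turn, and Section 6 lists open problems. Throughout, $n\ge4$ is a power of two, logarithms are natural, and $c,C$ denote positive absolute constants.

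## 2 Normalized SGD with Momentum

If $m$ has reduced singular value decomposition $UDV^\top$, let $\operatorname{sign}(m)=UV^\top$. Starting from $m_0=0$, consider
$$m_t=(1-\alpha)m_{t-1}+\alpha g_t,\qquad w_{t+1}=w_t-\eta\operatorname{sign}(m_t).\tag{2}$$
This is Signum in the vector geometry and Muon in the matrix geometry. The next theorem is our benchmark and is not new. Its proof is that of Cutkosky and Mehta (2020) in a different norm; see also Kovalev and Borodich (2025).

**Theorem 1.** *Let $\epsilon\le\min(\sigma,\sqrt{RL})$, and assume (A1)–(A3) with $r\ge4R/\epsilon$. Set $\alpha=\epsilon^2/(64\sigma^2)$, $\eta=\alpha\epsilon/(10L)$ and $T=\lceil 4R/(\eta\epsilon)\rceil=O(RL\sigma^2/\epsilon^4)$. Then (2) satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|_*\le\epsilon.$$

*Proof.* All iterates lie within $\eta(T-1)\le r$ of the origin, so one $\Sigma$ serves for the whole run. Let $e_t=m_t-\nabla F(w_t)$ and $Z_t=\alpha\sum_{\tau\le t}(1-\alpha)^{t-\tau}(g_\tau-\nabla F(w_\tau))$. Unrolling (2) gives
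$$e_t=-(1-\alpha)^t\nabla F(0)+Z_t+\sum_{\tau=2}^t(1-\alpha)^{t-\tau+1}\big(\nabla F(w_{\tau-1})-\nabla F(w_\tau)\big).$$
The summands of $Z_t$ are martingale differences, so $\mathbb E Z_tZ_t^\top\preceq\alpha\Sigma^2$. The map $M\mapsto\operatorname{tr}M^{1/2}$ is concave and monotone, and hence $\mathbb E\|Z_t\|_*\le\sqrt\alpha\,\sigma$. Assumptions (A1) and (A2) give $\|\nabla F(0)\|_*\le\sqrt{2RL}$. Therefore
$$\mathbb E\|e_t\|_*\le(1-\alpha)^t\sqrt{2RL}+\sqrt\alpha\,\sigma+L\eta/\alpha.$$
By smoothness, $F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|_*+2\eta\|e_t\|_*+L\eta^2/2$. Summing over $t$ bounds the average gradient norm by
$$\frac R{\eta T}+2\sqrt\alpha\,\sigma+\frac{5L\eta}{2\alpha}+\frac{2\sqrt{2RL}}{\alpha T}\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon4+\frac\epsilon{10}.\qquad\square$$

Rounding the entries of $m_t$ to multiples of $\alpha\epsilon/(100d)$ adds at most $\epsilon/100$ to $\|e_t\|_*$, which the last line absorbs. The problems in the next two sections have stochastic gradients bounded by a polynomial in $d$. On those problems, (2) is therefore a write-only optimizer with $O(d\log d)$ bits.

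## 3 Normalized Updates Need Linear State

To see why memory matters, take two coordinates and a true gradient $(\theta_1,\theta_2)/2$ with unknown signs $\theta_i$. Let the oracle return $(-\theta_1,\theta_2)$ or $(2\theta_1,0)$ with equal probability. The oracle is unbiased, and its first coordinate has skewed two-point noise, like the example of Cutkosky and Mehta.

In the first outcome exactly one sign is wrong. An optimizer that does not remember which coordinate is unreliable can make no progress with this outcome. The second outcome is truthful, but we can split it in the same way. After $J$ splits, the only truthful outcome involves a $2^{-J}$ fraction of the coordinates, while $\sigma$ has grown only polynomially in $J$.

**Theorem 2.** *In either geometry, fix $T\geq 1$ and a write-only optimizer with $s$ bits. There is a problem with i.i.d. additive noise, satisfying (A1)–(A3) with $R=L=2$, $r=\infty$ and $\sigma\le C\log^{3/2}d$, on which the following holds with probability at least $0.9$. For every $t\le T$,*
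$$\sum_{\tau<t}\|A_\tau(S_\tau,g_\tau)\|\le c\sqrt{\frac d{s+\log(40T)}}\quad\Longrightarrow\quad\|\nabla F(w_t)\|_*=1.$$

Thus an optimizer with updates of norm at most one needs $\tilde\Omega(\sqrt{d/s})$ steps. By Theorem 1, momentum reaches $\epsilon=1/4$ in $O(\log^3d)$ steps.

We first describe the noise, which is shared by all of our lower bounds. Fix $J\ge1$ with $2^J\le n$, and let $n_j=2^{j-J}n$ for $0\le j\le J$. Let $\Pi_j$ be the projection onto the first $n_j$ coordinates. A random *flag* is the sequence $P_j=Q\Pi_jQ^\top$. Here $Q$ is a uniform permutation matrix in the vector geometry and a Haar orthogonal matrix in the matrix geometry. Define
$$H_0=P_0,\qquad H_j=P_j-2P_{j-1}\quad(j\ge1).$$
Then $H_j^2=P_j$, and $\operatorname{tr}H_j=0$ for $j\ge1$.

A *key* $\kappa$ consists of a random flag and an independent matrix $\Theta$, uniform among the orthogonal elements of $\mathcal W$. A *masked sample* from this key is
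$$X=\frac{J+1}{n_j}\,H_j\Theta,\qquad j\text{ uniform on }\{0,\dots,J\}.\tag{3}$$
Write $\Phi(w)=\langle\Theta,w\rangle/n$, so that $|\Phi(w)|\le|w|$. Let $\gamma=1/2$ in the vector geometry and $\gamma=1/4$ in the matrix geometry.

**Lemma 3.**

*(a) For every key, $\mathbb E[X\mid\kappa]=\Theta/n$ and $\mathbb E[XX^\top\mid\kappa]\preceq\Sigma_\kappa^2$, where $\Sigma_\kappa\succeq0$ and $\operatorname{tr}\Sigma_\kappa=(J+1)^{3/2}$.*

*(b) Let $D\in\mathcal W$ be a function of $X$ and of randomness independent of $(\kappa,X)$. For $x\ge1$, with probability at least $1-4e^{-x}$, both*
$$|\Phi(D)|\le\|D\|\big(2^{-J}+C(x/d)^{1/2}\big)\quad\text{and}\quad|\Phi(D)|\le|D|\big(2^{-J/2}+C(x/d)^\gamma\big).$$

*Proof.* (a) For $j\ge1$ we have $H_j/n_j=P_j/n_j-P_{j-1}/n_{j-1}$. The sum $\sum_{j=0}^JH_j/n_j$ therefore telescopes to $I/n$, which gives the mean. Next, $\mathbb E[XX^\top\mid\kappa]=(J+1)\sum_jP_j/n_j^2$. The projections commute, so we may take $\Sigma_\kappa=\sqrt{J+1}\sum_jP_j/n_j$.

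(b) We may assume $x\le d$, since otherwise both bounds follow from $|\Phi(D)|\le|D|$. Condition on $j$ and on the independent randomness.

Let $\Theta'=(H_j+I-P_j)\Theta$. The first factor is orthogonal, so $\Theta'$ is uniform and independent of the flag. With $Y=H_j\Theta=P_j\Theta'$, we have
$$n\Phi(D)=\langle H_jY,D\rangle+\langle(I-P_j)\Theta',D\rangle.\tag{4}$$
Now condition also on $(P_j,Y)$, which fixes $D$. For $j\ge1$, $H_j$ is still a uniformly random traceless reflection of the range of $P_j$. Likewise, $(I-P_j)\Theta'$ is a uniformly random isometry from $\ker Y$ to $\ker P_j$. In the vector geometry these are a uniform balanced sign pattern and a pattern of independent signs.

If $j=0$, the first term of (4) has absolute value at most $\min(n_0\|D\|,\sqrt{n_0}\|D\|_F)$. After division by $n$, this gives the terms $2^{-J}\|D\|$ and $2^{-J/2}|D|$. It remains to bound the first term for $j\ge1$ and the second term for all $j$.

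In the vector geometry, generate the balanced pattern by pairing the coordinates at random and giving each pair the signs $(+,-)$ or $(-,+)$ independently. Given the pairing, each term of (4) is a Rademacher sum whose squared coefficients total at most $2\|D\|_F^2$. By Hoeffding's inequality, each exceeds $2\sqrt x\|D\|_F$ in absolute value with probability at most $2e^{-x}$. Since $\|D\|_F/n=|D|/\sqrt d$ and $|D|\le\|D\|$, both claims follow.

In the matrix geometry we use concentration on the rotation group (Meckes, 2019, Theorem 5.17). If $O$ is Haar on $SO(\ell)$, $\varphi$ is $K$-Lipschitz in the Frobenius norm and $x\ge1$, then
$$\Pr\big(|\varphi(O)-\mathbb E\varphi(O)|>CK\sqrt{x/\ell}\big)\le2e^{-x}.$$
(For $\ell\le2$ this holds because the group has bounded diameter.)

On the range of $P_j$, write $H_j=OEO^\top$, where $E$ is a fixed traceless reflection and $O$ is Haar on $SO(n_j)$. The first term of (4) has mean zero and is $2\|P_jD\|_F$-Lipschitz in $O$. Combining concentration with Cauchy–Schwarz, with probability at least $1-2e^{-x}$ its absolute value is at most
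$$\|P_jD\|_F\min\big(\sqrt{n_j},\,C\sqrt{x/n_j}\big)\le C\min\big(\sqrt x\,\|D\|,\ x^{1/4}\sqrt n\,|D|\big).$$
The second term vanishes if $j=J$. Otherwise, condition on the orientation of the isometry. The term is then a centered, $\|D\|_F$-Lipschitz function on $SO(n-n_j)$, and $n-n_j\ge n/2$. With probability at least $1-2e^{-x}$, its absolute value is at most $C\sqrt x\,|D|$. Dividing by $n=\sqrt d$ and using $x\le d$ completes the proof. $\square$

For the constructions, fix a smooth nonincreasing function $h$ with $h=1$ on $(-\infty,1]$, $h=0$ on $[2,\infty)$ and $|h'|\le2$. Define
$$\psi(u)=2+\int_0^uh(|v|)\,dv.$$
Then $0\le\psi\le4$, $0\le\psi'\le1$ and $|\psi''|\le2$. Moreover, $\psi'=1$ on $[-1,1]$.

*Proof of Theorem 2.* Take $2^J=n$ and draw one key. Set
$$F(w)=\psi(\Phi(w)),\qquad g_t=\nabla F(w_t)+X_t-\Theta/n,$$
where the $X_t$ are independent masked samples from that key. The properties of $\psi$ and Lemma 3(a) give (A1)–(A3).

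Fix the seed and let $x=s+\log(40T)$. Apply Lemma 3(b) to $A_t(S,X_t)$ for every $t\le T$ and every fixed $S\in\{0,1\}^s$. Since $2^{-J}\le d^{-1/2}$, a union bound shows that with probability at least $0.9$,
$$|\Phi(A_t(S,X_t))|\le C\sqrt{x/d}\;\|A_t(S,X_t)\|\qquad\text{for all }t\text{ and }S.$$
This includes the states that the optimizer actually reaches, however they depend on the past.

Whenever $|\Phi(w_t)|\le1$, we have $\nabla F(w_t)=\Theta/n$ and $g_t=X_t$. In that case (1) gives
$$|\Phi(w_{t+1})|\le|\Phi(w_t)|+C\sqrt{x/d}\,\|A_t(S_t,g_t)\|.$$
By induction from $\Phi(w_1)=0$, the hypothesis on the updates implies $|\Phi(w_t)|\le1$, and so $\|\nabla F(w_t)\|_*=1$. The probability bound holds on average over keys, and hence for some fixed key. $\square$

## 4 An Exponential Separation for Arbitrary Updates

Theorem 2 does not yet show that memory is needed for fast convergence, because it allows an optimizer to succeed by taking enormous steps. We now exclude this as well.

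**Theorem 4.** *Let $T\ge2$, and consider any write-only optimizer whose state satisfies*
$$s+\log d\le\frac{c\,d}{T^3}\ \ \text{(vector geometry)},\qquad s+\log d\le\frac{c\,d}{T^6}\ \ \text{(matrix geometry)}.$$
*There is a problem satisfying (A1)–(A3) with $R=2$, $L=C$, $r=32$ and $\sigma=C\log^{3/2}T$ on which, with probability at least $0.9$,*
$$\min_{t\le T}\|\nabla F(w_t)\|_*\ge1/3.$$

Every iterate of such an optimizer therefore has expected gradient norm at least $0.3$. On the same problem, Theorem 1 reaches $\epsilon=1/4$ in $O(\log^3T)$ steps.

Now suppose that a write-only method has a dimension-free step bound on the class of Theorem 1 that is polynomial in $\sigma$. For a large enough constant $T$, that polynomial is less than $T$ at $\sigma=C\log^{3/2}T$. At these fixed problem parameters, the method must use $s=\Omega(d)$ bits.

The idea of the proof is to surround the previous problem by independent copies at larger and larger scales. A long step then only takes the optimizer to a larger copy, where it faces the same difficulty. Joining the copies creates a small radial gradient, which could reveal the current weights to the update map. We hide it by reporting it rarely, a device borrowed from Arjevani et al. (2023).

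*Proof.* Let $\Lambda=160\sqrt T$ and $\bar s=s+\log(720T^4)$. Let $J$ be the least integer with $2^{J/2}\ge8\Lambda T$, so that $2^J=O(T^3)$. For small $c$, the hypothesis implies $2^J\le n$ and $\bar s\le C(s+\log d)$. With $C$ the constant of Lemma 3, it also implies
$$\delta:=2^{-J/2}+C(\bar s/d)^\gamma\le\frac1{4\Lambda T}.\tag{5}$$

**The objective.** Define
$$\chi_0(w)=h\Big(\frac{|w|}\Lambda\Big),\qquad\chi_k(w)=h\Big(\frac{|w|}{2^k\Lambda}\Big)-h\Big(\frac{|w|}{2^{k-1}\Lambda}\Big)\quad(k\ge1).$$
These functions are nonnegative and sum to one. Call scale $k$ *active* at $w$ if $\chi_k(w)>0$. This requires $|w|<2^{k+1}\Lambda$, and also $|w|>2^{k-1}\Lambda$ if $k\ge1$. At most two scales are active at any point.

Give each scale an independent key, with matrix $\Theta_k$ and functional $\Phi_k$, and set
$$F(w)=\sum_{k\ge0}\chi_k(w)\,2^k\psi\big(\Phi_k(w)/2^k\big).$$
Then $F\ge0$ and $F(0)=2$.

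With respect to the Euclidean norm $|\cdot|$, the first and second derivatives of $\chi_k$ are $O(2^{-k})$ and $O(4^{-k})$. The function $2^k\psi(\Phi_k/2^k)$ and its first two derivatives are $O(2^k)$, $O(1)$ and $O(2^{-k})$. Hence $|\nabla^2F(w)[u,v]|\le C|u||v|\le C\|u\|\|v\|$, which is (A1).

The gradient is
$$\nabla F(w)=\sum_kp_k(w)\frac{\Theta_k}n+\omega(w)\frac w{n|w|},\qquad p_k=\chi_k\,\psi'(\Phi_k/2^k),\tag{6}$$
where the scalar $\omega$ collects the derivatives of the cutoffs. The radial term is zero for $|w|\le\Lambda$. For $2^k\Lambda\le|w|\le2^{k+1}\Lambda$, only $h(|w|/(2^k\Lambda))$ varies, so
$$|\omega(w)|\le\frac2{2^k\Lambda}\cdot4\cdot2^{k+1}=\frac1{10\sqrt T}.$$

**The oracle.** The oracle adds two independent terms. With probability $p_k(w)$, the first term is a fresh masked sample from the key of scale $k$; with the remaining probability it is zero. With probability $q=1/(30T)$, the second term is $\omega(w)w/(qn|w|)$; otherwise it is zero. By (6) and Lemma 3(a), the oracle is unbiased.

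To verify (A3), fix $z$ and consider the ball $\|w-z\|\le r=32$. On this ball, $|w|$ ranges over an interval of length less than $\Lambda$, so at most three scales are ever active. The covariance of the first term is at most the sum of their matrices $\Sigma_\kappa^2$.

Wherever $\omega(w)\ne0$, we have $|w|>2r$ and therefore $|z|+r\le2|w|$. Also $ww^\top\preceq2(zz^\top+r^2I)$ and $\omega^2/q\le0.3$. The covariance of the second term is thus at most $(\Sigma')^2$, where
$$\Sigma'=\frac{2(zz^\top+r^2I)^{1/2}}{n(|z|+r)},\qquad\operatorname{tr}\Sigma'\le2.$$
For positive semidefinite $\Sigma_i$ we have $\operatorname{tr}(\sum_i\Sigma_i^2)^{1/2}\le\sum_i\operatorname{tr}\Sigma_i$. This is the triangle inequality for the nuclear norm of $[\Sigma_1\ \Sigma_2\ \cdots]$. So (A3) holds with $\sigma=3(J+1)^{3/2}+2$.

**Three likely events.** Fix the seed. At any point, the objective, its gradient and the oracle depend only on the keys of the active scales. We may therefore generate the run as follows.

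Draw independent keys $\kappa^1,\dots,\kappa^{2T}$, with matrices $\Theta^i$ and functionals $\Phi^i$. For each key $i$, draw masked samples $X_1^i,\dots,X_T^i$, and put $X_t^0=0$. When a scale first becomes active, assign it the first unused key. Let $i_t\in\{0,\dots,2T\}$ be the index selected by the oracle at time $t$, so that its first term is $X_t^{i_t}$.

The first event is that the radial term is never reported. It has probability at least $29/30$. On this event $g_t=X_t^{i_t}$, and unrolling (1) between times $t<t'$ gives
$$w_{t'}=a\,w_t+D,\qquad|a|\le1,\qquad D=\sum_{\tau=t}^{t'-1}\Big(\prod_{\tau<u<t'}a_u(S_u)\Big)A_\tau\big(S_\tau,X_\tau^{i_\tau}\big).\tag{7}$$

For the second event, fix $i\ge1$ and $t<t'\le T$. Fix also deterministic values of $(S_\tau,i_\tau)$ for $t\le\tau<t'$, subject to $i_\tau\ne i$ for $t<\tau<t'$. With these values, the expression $D$ in (7) depends only on $X_t^i$ and on samples from other keys. Lemma 3(b) with $x=(t'-t)\bar s$ gives
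$$|\Phi^i(D)|\le(t'-t)\,\delta\,|D|,\tag{8}$$
except with probability $4e^{-(t'-t)\bar s}$.

There are at most $2T^3$ triples $(i,t,t')$, and at most $(3Te^s)^{t'-t}$ choices of values for each. So (8) holds for all of them simultaneously, except with probability
$$2T^3\cdot4\cdot\frac{3T}{720T^4}=\frac1{30}.$$

The third event is that $|\langle\Theta^i,\Theta^{i'}\rangle|/n\le\delta\le1/10$ for all $i\ne i'$. By Lemma 3(b) with $D=\Theta^{i'}$ and $x=\bar s$, it fails with probability at most $16T^2e^{-\bar s}\le1/30$.

**No scale is ever solved.** Assume all three events. Suppose scale $k$ receives key $i$ and is active at times $t_1<t_2<\cdots$. Put $t_0=1$, and recall that $w_1=0$.

Key $i$ is not sampled strictly between consecutive times in this list, so (8) applies to each such interval. Both endpoints satisfy $|w|<2^{k+1}\Lambda$. By (7), we get $|D|\le2^{k+2}\Lambda$, however far the optimizer travelled in between. Summing over the intervals and using (5),
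$$|\Phi_k(w_{t_\ell})|\le2^{k+2}\Lambda T\delta\le2^k\qquad\text{for every }\ell.$$

It follows that $p_k(w_t)=\chi_k(w_t)$ for all $k$ and all $t\le T$. The first sum in (6) is then either a single $\Theta_k/n$ or a convex combination of $\Theta_k/n$ and $\Theta_{k+1}/n$. In the former case its nuclear norm is one. In the latter, its inner product with $(\Theta_k+\Theta_{k+1})/2$, a matrix of norm at most one, is at least $(1-1/10)/2$. The radial term has nuclear norm at most $1/10$. Hence
$$\|\nabla F(w_t)\|_*\ge0.45-0.1>1/3.$$
The three events hold together with probability at least $0.9$. Averaging over the keys gives a fixed problem with the same property. $\square$

## 5 The Tight Trade-off for Unrestricted Optimizers

We now work in the vector geometry with $r=0$, and drop condition (1). The optimizer may read its weights exactly and encode anything it wants in them.

A lower bound remains possible because we can use a different flag at every point. Decoding a sample then requires information from an earlier sample at the same point. When the optimizer returns to that point, it erases whatever it has since written into the weights. Only its $s$ bits of state can carry the information.

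**Theorem 5.** *Let $\epsilon\le\sqrt{RL}/4$ and $\sigma\ge5\epsilon(1+\log_2d)^{3/2}$. Suppose an optimizer with $s$ bits guarantees $\mathbb E\|\nabla F(w_T)\|_1\le\epsilon$ on all separable convex problems satisfying (A1)–(A3) with $r=0$. Then*
$$T\ge\frac c{\log^3d}\cdot\frac d{s+\log(d\sigma/\epsilon)}\cdot\frac{\sigma^2}{\epsilon^2}.$$

The proof tracks the information gained in each step, as in lower bounds for memory-limited estimation (Shamir, 2014; Steinhardt and Duchi, 2015). The difference is that the weights here can hold unlimited information.

*Proof.* Let $2^J=d$, $G=5\epsilon$ and $q=G^2(J+1)^3/\sigma^2\le1$. Let $\phi$ be the Huber function: $\phi(0)=0$, and $\phi'$ clips its argument to $[-1,1]$. Draw $\theta$ uniformly from $\{\pm1\}^d$ and set
$$F(w)=\frac{G^2}{Ld}\sum_{i=1}^d\phi\Big(\frac{Lw_i}G-\theta_i\Big).$$
This function satisfies (A1) and (A2). Its gradient is $Gy/d$ for a vector $y=y(\theta,w)\in[-1,1]^d$, and $|y_i|=1$ whenever $w_i\theta_i\le0$.

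Given a flag, the oracle draws a fresh sign vector with mean $y$ and uses it in place of $\Theta$ in (3) to form $X$. It returns $GX/q$ with probability $q$, and zero otherwise. By Lemma 3(a), for every flag this oracle is unbiased and satisfies (A3) at $w$.

Let $p(x\mid\theta,w,P)$ be the law of $X$ given the flag $P$. Let $\nu$ be the law with the same distribution of $j$ and of the support, but with independent uniform signs. When $P$ is random and the support has size $\ell\ge2$, each sign pattern has conditional probability at most $\binom\ell{\ell/2}^{-1}\le(\ell+1)2^{-\ell}$. The bound $(\ell+1)2^{-\ell}$ also holds for $\ell=1$. Therefore
$$\mathbb E_P\,p(x\mid\theta,w,P)\le(d+1)\,\nu(x)\qquad\text{for all }x,\theta,w.\tag{9}$$

**An idealized run.** Draw independent flags $P^1,\dots,P^T$. At time $t$, use $P^\tau$, where $\tau$ is the first time with $w_\tau=w_t$. Define $X_t$ whether or not it is reported, and fix the seed.

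For each fixed $\tau$, the flag $P^\tau$ is independent of $(\theta,w_\tau)$. Summing over the possible first times and applying (9), we obtain, for every measurable set $B$,
$$\begin{aligned}\Pr\big((\theta,w_t)\in B,\ X_t=x\big)&\le\sum_{\tau\le t}\mathbb E\big[\mathbf 1_B(\theta,w_\tau)\,p(x\mid\theta,w_\tau,P^\tau)\big]\\&\le t(d+1)\,\mu(B)\,\nu(x).\end{aligned}$$
Here $\mu$ is the average of the laws of $(\theta,w_\tau)$ over $\tau\le t$. Mutual information is at most the relative entropy to any product measure, so
$$I(\theta,w_t;X_t)\le\log(T(d+1)).$$

Let $M_t=(w_t,S_{t-1})$ be everything that the optimizer holds before step $t$. By the chain rule,
$$I(\theta;X_t\mid M_t)\le I(\theta,w_t,S_{t-1};X_t)\le\log(T(d+1))+s.$$
The next memory $M_{t+1}$ is a function of $(M_t,g_t)$. An independent coin of bias $q$ decides whether $g_t$ reveals $X_t$. Hence
$$I(\theta;M_{t+1})\le I(\theta;M_t)+q\,I(\theta;X_t\mid M_t).$$

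Suppose that $T$ is below the claimed bound. Then $T\le d\sigma^2/\epsilon^2$, and for small $c$,
$$I(\theta;w_T)\le qT\big(s+\log(T(d+1))\big)\le d/8.$$
Let $\pi_i$ be the probability that the sign of $w_{T,i}$ differs from $\theta_i$, counting zero as positive. Independence of the $\theta_i$ and Pinsker's inequality give $I(\theta;w_T)\ge2\sum_i(1/2-\pi_i)^2$. The average of the $\pi_i$ is therefore at least $1/4$. This holds for every seed.

**A genuine oracle.** Let the seed be random again. In the idealized run, the least distance between distinct iterates is a positive random variable. Choose $\zeta>0$ so that this distance is at least $\zeta$ with probability at least $0.98$.

Tile $\mathbb R^d$ by half-open cubes of side $\zeta$, and give each cube an independent flag. The resulting run can be coupled to agree with the idealized one unless two distinct iterates share a cube. Consequently
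$$\mathbb E\|\nabla F(w_T)\|_1\ge G(0.25-0.02)>\epsilon.$$
Some fixed choice of $\theta$ and of the flags has the same property, contradicting the guarantee. $\square$

The matching method uses its buffer on one block of coordinates at a time, in the spirit of BAdam (Luo et al., 2024).

> **Algorithm 1: Blockwise sign SGD**
>
> **Input:** a partition of the coordinates into $K$ blocks, step size $\eta$, batch size $N$, number of sweeps $M$.
>
> **For** each of the $M$ sweeps:
> 1. Order the blocks uniformly at random.
> 2. For each of the first $\lceil K/2\rceil$ blocks, query the current point $N$ times and sum the entries in that block. Move that block by $-\eta$ times the sign of the sum.
>
> **Output:** the starting point of a uniformly random sweep. Choose that sweep in advance and stop there.

**Theorem 6.** *Assume (A1)–(A3) in the vector geometry with any $r\ge0$, and let $\epsilon\le\min(\sigma,\sqrt{RL})$. Set $b=C\log(d\sigma RL/\epsilon^3)$. For every $s\ge b$, Algorithm 1 has a write-only implementation with $s$ bits that attains $\mathbb E\|\nabla F(w)\|_1\le\epsilon$ using*
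$$O\Big(\Big\lceil\frac{db}s\Big\rceil\cdot\frac{RL\sigma^2}{\epsilon^4}\Big)$$
*stochastic gradients.*

The proof is in Appendix A. For fixed $RL/\epsilon^2$ and $b\le s\le d$, Theorems 5 and 6 agree up to logarithmic factors. Dividing the state by any factor multiplies the optimal number of samples by that factor.

## 6 Conclusion and Future Work

We have shown that the single buffer used by normalized momentum has essentially the right size. In both the sign and the spectral geometry, a write-only optimizer needs $\Omega(d)$ bits for any polynomial dimension-free rate, and $O(d\log d)$ bits suffice on our hard problems. For pointwise coordinate noise, the cost of using only $s$ bits is a factor $\tilde\Theta(d/s)$, even for unrestricted optimizers.

Several questions remain. We do not know the best exponent in Theorem 4: in the vector geometry, the number of steps lies between $(d/s)^{1/3}$ and $d/s$, up to logarithms. Theorem 4 also uses a finite radius $r$, and for $r=\infty$ we have only the path-length bound of Theorem 2. Theorems 5 and 6 differ by a factor $RL/\epsilon^2$, and we have no matrix analogue of that pair.

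Finally, these are worst-case results. The hard noise is skewed at many scales, so it would be useful to measure whether gradient noise in real networks has this structure.

## References

- K. An et al. ASGO: Adaptive structured gradient optimization. 2025.
- R. Anil, V. Gupta, T. Koren and Y. Singer. Memory-efficient adaptive optimization. NeurIPS, 2019.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.
- Y. He, P. Li, Y. Hu, C. Chen and K. Yuan. Subspace optimization for large language models with convergence guarantees. ICML, 2025.
- R. Jiang, D. Maladkar and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD. COLT, 2025.
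- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- D. Kovalev and E. Borodich. Non-Euclidean SGD for structured optimization: Unified analysis and improved rates. 2025.
- Q. Luo, H. Yu and X. Li. BAdam: A memory efficient full parameter optimization method for large language models. NeurIPS, 2024.
- C. Ma, W. Gong, M. Scetbon and E. Meeds. SWAN: SGD with normalization and whitening enables stateless LLM training. 2024.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827, 2026.
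- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- N. Shazeer and M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. ICML, 2018.
- J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
- H. Tao, D. Yu and L. Zhang. When and why SignSGD outperforms SGD. arXiv:2605.06615, 2026a.
- H. Tao, D. Yu, D. Zou and L. Zhang. When and why Muon wins. arXiv:2611.41906, 2026b.
- B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. COLT, 2019.
- J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.
- Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
- Marc: Preserving adaptive updates with limited optimizer state. arXiv:2612.20521, 2026.

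## A Proof of Theorem 6

Use the smallest number $K$ of blocks of size at most $\lfloor s/b\rfloor$, so that $K=O(\lceil db/s\rceil)$. Set
$$\eta=\frac\epsilon{20L},\qquad M=\Big\lceil\frac{8R}{\eta\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac{256\sigma^2}{\epsilon^2}\Big\rceil.$$

We first account for the bits. Each coordinate moves at most once per sweep, so every true gradient along the run has norm at most $G_0=\sqrt{2RL}+L\eta M$. Let $V=G_0+32\sigma^2/\epsilon$. Before adding a sampled entry to its sum, clip it to $[-V,V]$ and round it to a multiple of $\epsilon/(32d)$.

If coordinate $i$ has standard deviation $\sigma_i$, clipping changes it by at most $\sigma_i^2/(V-G_0)$ in expectation. Over all $d$ coordinates, clipping and rounding therefore cause an expected $\ell_1$ error of at most $\epsilon/16$. Each running sum takes $O(dNV/\epsilon)$ values, and so fits in $b$ bits. The block order and the counters are functions of the seed and the time.

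Now consider a sweep that starts at $z$, and let $K'=\lceil K/2\rceil$. Every point visited during the sweep is within $\eta$ of $z$. If we averaged all $d$ coordinates of the $N$ samples at such a point, the result $\hat g$ would satisfy
$$\mathbb E\|\hat g-\nabla F(z)\|_1\le\beta:=L\eta+\frac\sigma{\sqrt N}+\frac\epsilon{16},$$
conditionally on the past.

The next block $B$ is uniform among at least $K-K'+1\ge K'$ remaining blocks. Its share of this error is thus at most $\beta/K'$ in expectation. Its marginal law is uniform over all blocks, so $\mathbb E\|\nabla_BF(z)\|_1=\|\nabla F(z)\|_1/K$. We also have
$$\langle\nabla_BF(z),\operatorname{sign}(\hat g_B)\rangle\ge\|\nabla_BF(z)\|_1-2\|\hat g_B-\nabla_BF(z)\|_1.$$

The sweep ends at a point $z'$ with $\|z'-z\|_\infty\le\eta$. Summing over its $K'$ blocks and applying (A1) to the whole displacement gives
$$\mathbb E[F(z')\mid z]\le F(z)-\frac\eta2\|\nabla F(z)\|_1+2\eta\beta+\frac{L\eta^2}2.$$
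Summing over the sweeps, the output $w$ satisfies
$$\mathbb E\|\nabla F(w)\|_1\le\frac{2R}{\eta M}+5L\eta+\frac{4\sigma}{\sqrt N}+\frac\epsilon4\le\epsilon.$$
The algorithm uses at most $MK'N=O(\lceil db/s\rceil\,RL\sigma^2/\epsilon^4)$ stochastic gradients. $\square$
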